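# A Short Proof Of Soundness For Fixing Schedules In Missing Data DAG Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In missing data models of a directed acyclic graph, propensity scores can often be recovered by reweighting the observed law along a partial order. We give a short proof of the soundness theorem for this procedure, which is due to Bhattacharya, Nabi, Shpitser and Robins. Each weight is a ratio of the observed margins of two truncated factorizations, so products of weights telescope. The proof uses one elementary lemma and no nested Markov theory. It covers set fixing, hidden variables, selection, and fixing of variables other than missingness indicators. The published statement needs a correction: read literally, it declares some non-identified scores to be identified. We add two conditions, which the examples of the original paper satisfy, and show that neither can be omitted.

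## 1 INTRODUCTION

When data are missing not at random, recovering the target distribution requires assumptions on the missingness process. If these are encoded by a directed acyclic graph (DAG), it suffices to recover the propensity score of each missingness indicator given its parents [3, 7]. Bhattacharya, Nabi, Shpitser and Robins [1] introduced *fixing schedules* for this purpose. A schedule removes sets of variables along a partial order, hiding some variables and selecting on others. Their main theorem [1, Proposition 1] says that a valid schedule identifies the score, and that the last weight it computes equals the score.

The argument in [1] refines the schedule to a total order and passes to an auxiliary causal problem in which some missing variables are observed. It then compares the kernels of the two problems and concludes by the nested Markov theory of [5]. The method is reviewed through examples in [4]. Guo and Nabi [2] give a constructive algorithm whose fixing operator divides by the propensity score of one indicator, so that latent projections and set fixing do not arise. We know of no other argument for general schedules.

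In this paper we compute every weight in closed form. Let $\bar p_F$ be the observed margin of the DAG factorization with the factors of $F$ deleted. The weight for fixing $Z$ after $F$ is
$$\bar p_F\,/\,\bar p_{F\cup Z}.$$
Soundness follows by multiplying these ratios. There is no auxiliary problem, and no theory of fixing sequences is needed. Our one lemma is a form of Tian and Pearl's c-component factorization [9], which we prove in full. Writing conditionals as ratios of consecutive c-factors is also their idea.

The statement printed in [1] cannot be proved, because it is false. Its definition of validity admits self-censoring, tests a set for selection bias only as a whole, and allows confounded variables to be fixed in parallel. We therefore prove it under two added conditions, (a) and (b) of Section 4, using the vertex order that the examples of [1] use. Each of these three points comes with a counterexample.

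Sections 2 and 3 give notation and describe schedules. Section 4 explains the added conditions. Section 5 contains the entire proof, and Section 6 concludes. The appendix concerns only the need for the corrections.

## 2 PRELIMINARIES

### 2.1 TRUNCATED FACTORIZATIONS

Let $p=\prod_{v}f_v$ factorize according to a DAG $\mathcal G$, where $f_v=p(v\mid \mathrm{pa}_{\mathcal G}(v))$. For a set $F$ of vertices, called *fixed*, let $\mathcal G_F$ be $\mathcal G$ without the edges into $F$, and let
$$p_F=\prod_{v\notin F}f_v$$
be the g-formula [6]. For each value of $F$, this is a law for the other variables. Fixed variables are treated as constants in its margins and conditionals. As in [1], we write sums. For densities, sums become integrals and identities hold almost everywhere.

Each vertex counts as its own ancestor and descendant. Summing out the non-ancestors of a set $N$ in reverse topological order shows that
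$$p_E(N)=p_F(N)\quad\text{if $E\supseteq F$ and $E\setminus F$ contains no ancestor of $N$ in $\mathcal G_F$.}\tag{1}$$

### 2.2 LATENT PROJECTIONS

For a set $H$ of *hidden* vertices disjoint from $F$, let $\mathcal G[F;H]$ be the latent projection of $\mathcal G_F$. Its vertices are those outside $H$. It has an edge $a\to b$ when $\mathcal G_F$ has a directed path from $a$ to $b$ with interior in $H$. It has an edge $a\leftrightarrow b$ when some $h\in H$ has such paths to both $a$ and $b$.

A *district* is a connected component of the unfixed vertices under bidirected edges. The *Markov blanket* of a subset $Z$ of a district $D$ is $\mathrm{mb}(Z)=(D\cup\mathrm{pa}(D))\setminus Z$, with parents taken in the projection.

## 3 MISSING DATA MODELS AND FIXING SCHEDULES

A missing data DAG contains counterfactuals $\mathbf X^{(1)}$, fully observed variables $\mathbf O$, binary indicators $\mathbf R$, and proxies $\mathbf X$. The proxy $X_j$ has parents $X_j^{(1)}$ and $R_j$. It equals $X_j^{(1)}$ when $R_j=1$, and "?" otherwise. No indicator is an ancestor of $\mathbf X^{(1)}\cup\mathbf O$. Only counterfactuals are ever hidden, and proxies are never fixed.

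Define the *observed margin* of $p_F$ as the function of $(\mathbf O,\mathbf R,\mathbf X)$ given by
$$\bar p_F=\sum_{\mathbf X^{(1)}}p_F .$$
Where $R_j=1$, the sum over $X_j^{(1)}$ simply substitutes $X_j$ for it, whether or not it is fixed. The observed law is $\bar p=\bar p_\emptyset$.

We make the positivity assumption implicit in the divisions of [1]: $f_v>0$ whenever $v$ is an indicator or is to be fixed. All margins $\bar p_F$ below then have the same support, and ratios are taken on that support.

### 3.1 VALID SCHEDULES

A *schedule* for $R_i$ is a strict partial order $\lhd$ on disjoint subsets of $\mathbf X^{(1)}\cup\mathbf O\cup\mathbf R$, called *pieces*, with greatest element $\{R_i\}$. Write $F_Z=\bigcup_{Y\lhd Z}Y$. Each piece $Z$ comes with a hidden set $H_Z\subseteq\mathbf X^{(1)}\setminus(F_Z\cup Z)$, and lies in one district $D_Z$ of its graph $\mathcal G[F_Z;H_Z]$. No parent of $R_i$ is hidden at the last piece.

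In [1] the elements of the order are equivalence classes, each split into subsets of districts. We have replaced each class by these subsets, taken as mutually incomparable. This changes no kernel. The further hypothesis of [1] that hidden sets shrink along the order will not be needed.

In the graph of $Z$, put
$$\mathbf R_Z=\{R_j\notin Z: X_j^{(1)}\in Z\cup \mathrm{mb}(Z)\},\qquad S_Z=\bigcup_{Y\lhd Z}\mathbf R_Y\setminus F_Z .$$
Following [1], the schedule is *valid* if every piece satisfies:

- **(i)** $\mathrm{de}(Z)\cap D_Z\subseteq Z$;
- **(ii)** $S_Z\cap Z=\emptyset$;
- **(iii)** $Z\perp\!\!\!\perp (S_Z\cup\mathbf R_Z)\setminus\mathrm{mb}(Z)\mid\mathrm{mb}(Z)$.

Independence at the piece $Z$ means independence under $p_{F_Z}$ for every law in the model. The usual m-separation test in the graph of $Z$ is sufficient for it.

### 3.2 KERNELS AND WEIGHTS

For each piece, take a topological order $\prec$ of its graph in which $D_Z\setminus Z$ precedes $Z$. Such an order exists by (i). The text of [1] does not specify the order. This choice is the one in its examples, and it makes set fixing agree with ordinary fixing on single vertices. Other choices can give wrong answers (Appendix C).

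For $z\in Z$, let $M_z$ be the Markov blanket of $z$ in the subgraph induced by $\{v:v\preceq z\}$. The indicators held at 1 at the piece $Z$, and in the factor for $z$, are
$$T_Z=(F_Z\cap\mathbf R)\cup S_Z\cup\mathbf R_Z,\qquad T_z=T_Z\cup\{R_j:X_j^{(1)}\in\{z\}\cup M_z\}.$$
By these definitions, $T_Z$ contains the indicator of every counterfactual in $F_Z$, and
$$T_y\subseteq T_Y\cup(Y\cap\mathbf R)\ \text{ for }y\in Y,\qquad T_Y\cup(Y\cap\mathbf R)\subseteq T_Z\ \text{ for }Y\lhd Z.\tag{2}$$

The algorithm of [1, equations (4) and (5)] recursively computes a *kernel* $k_Z$, on the event $T_Z=\mathbf 1$, and a *weight* $q_Z$:
$$k_Z=\frac{\bar p}{\prod_{Y\lhd Z}q_Y},\qquad q_Z=\prod_{z\in Z}k_Z(z\mid M_z,\,T_z=\mathbf 1)\Big|_{Z\cap\mathbf R=\mathbf 1}.\tag{3}$$
Here $F_Z$ is held constant, and each counterfactual in $\{z\}\cup M_z\cup F_Z$ is read from its proxy. The conditioning on $T_z$ spells out what this reading requires. Everything in (3) is thus a functional of the observed law.

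## 4 EXAMPLES OF UNSOUND SCHEDULES

Consider first the graph $X_1^{(1)}\to R_1$. The schedule with the single piece $\{R_1\}$ is valid, since $\mathbf R_Z$ omits members of $Z$. Yet the score in this self-censoring model is well known not to be identified [3]. A related problem is that (iii) can hold for a set while one of its factors in (3) is biased by selection (Appendix C). Both problems disappear if (ii) and (iii) are imposed on each factor.

> **(a)** For every piece $Z$ and every $z\in Z$, we have $z\notin T_z$ and $z\perp\!\!\!\perp T_z\setminus M_z\mid M_z$.

For a one-vertex piece, (a) adds only that $X_j^{(1)}\notin\mathrm{mb}(R_j)$.

Next, let $R_3$ have parents $X_1^{(1)},X_2^{(1)}$, and let $R_1$ and $R_2$ both have parents $R_3,X_3^{(1)}$. Hide $X_3^{(1)}$, fix $R_1$ and $R_2$ in parallel, and finish with $R_3$. This schedule is valid and satisfies (a). Its first two weights are
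$$p(R_1=1\mid R_2=1,R_3,X_3)\quad\text{and}\quad p(R_2=1\mid R_1=1,R_3,X_3).$$
Let $R_3$ and the counterfactuals be independent fair coins. Let each of $R_1,R_2$ equal 1 with probability $1/4$ or $3/4$, according to the value of $X_3^{(1)}$.

On $R_3=1$, the product of the weights equals the conditional probability of $R_1=R_2=1$. On $R_3=0$, the product is $(5/8)^2$ while that probability is $5/16$, so the mass of this stratum is multiplied by $4/5$. The algorithm returns $5/9$ for a score that equals $1/2$.

Thus a partial order need not give the same weights as a total order extending it, contrary to the argument in [1]. To exclude this failure, let
$$U_Z=\{X_j^{(1)}:R_j\notin T_Z\}$$
be the counterfactuals that may still be missing at $Z$. This set is disjoint from $F_Z$.

> **(b)** If $Y,Y'\lhd Z$ are incomparable pieces, then no district of $\mathcal G[F_Y;U_Z]$ meets both.

A piece $Y$ with no parent in $H_Y$ is a single vertex, and by (2) it has no parent in $U_Z$ either. It therefore cannot violate (b). So (b) holds whenever the pieces that have a hidden parent form a chain. This includes totally ordered pieces, schedules that hide nothing, and all the examples of [1]. Those examples also satisfy (a).

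## 5 A NEW SOUNDNESS PROOF

**Proposition 1.** *If a valid schedule for $R_i$ satisfies (a) and (b), then*
$$q_{\{R_i\}}=p(R_i=1\mid\mathrm{pa}_{\mathcal G}(R_i))\qquad\text{on }T_{\{R_i\}}=\mathbf 1 .$$
*In particular, $p(R_i\mid\mathrm{pa}_{\mathcal G}(R_i))\big|_{\mathrm{pa}_{\mathcal G}(R_i)\cap\mathbf R=\mathbf 1}$ is identified from $p(\mathbf R,\mathbf O,\mathbf X)$.*

If a proxy is a parent of $R_i$ and its indicator is held at 1, it is understood to take values other than "?", as it must in (3).

The following lemma says that the effect of deleting the factors of $Y$ does not depend on what has been deleted in other districts.

**Lemma 1.** *Let $Y$ be a set of unfixed non-proxy vertices of $\mathcal G[F;H]$, and let $D$ be the union of the districts that meet $Y$. There is a function $w$ of $D\cup\mathrm{pa}(D)$ such that, for every $E\supseteq F$ disjoint from $D\cup H\cup\mathbf X$,*
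$$\sum_H p_E=w\sum_H p_{E\cup Y}.\tag{4}$$
*Consequently, $\bar p_E=w\,\bar p_{E\cup Y}$ wherever the counterfactual arguments of $w$ are observed.*

*Proof.* For $h\in H$, let $\Gamma(h)$ be the set of vertices outside $H$ that $h$ reaches in $\mathcal G_F$ by a directed path with interior in $H$. This set contains the proxy of $h$, and any two of its members are joined by a bidirected edge. So it lies in exactly one district. Put $L=\{h\in H:\Gamma(h)\subseteq D\}$ and $C=D\cup L$.

If $h\in H$ and $h\to v$ in $\mathcal G_F$, then $v\in\Gamma(h)$ or $\Gamma(v)\subseteq\Gamma(h)$. Hence $h\in C$ if and only if $v\in C$. Among the factors of $p_F$, those indexed by $C$ therefore involve only $L\cup D\cup\mathrm{pa}(D)$, and the others do not involve $L$. Set
$$w=\frac{\sum_L\prod_{v\in C}f_v}{\sum_L\prod_{v\in C\setminus Y}f_v},\tag{5}$$
with $0/0=1$. Since $E$ misses $C$, we have $p_E=g\prod_{C}f_v$ and $p_{E\cup Y}=g\prod_{C\setminus Y}f_v$ for the same function $g$, which does not involve $L$. Summing over $L$ and then over $H\setminus L$ gives (4). For the last claim, sum over the remaining counterfactuals. Those on which $w$ depends are pinned to their proxies. ∎

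*Proof of Proposition 1.* We show by induction along $\lhd$ that
$$k_Z=\bar p_{F_Z}\qquad\text{on }T_Z=\mathbf 1,\tag{6}$$
$$q_Z=\bar p_{F_Z}/\bar p_{F_Z\cup Z}\qquad\text{on }T_Z\cup(Z\cap\mathbf R)=\mathbf 1.\tag{7}$$

*The kernel.* Work on $T_Z=\mathbf 1$. Every counterfactual outside $U_Z$ is observed there, and by (2) the induction hypothesis (7) applies to every $Y\lhd Z$. List these pieces in any order extending $\lhd$, and let $E$ be the union of those listed before $Y$. Then $E$ consists of $F_Y$ and pieces incomparable with $Y$. By (b), Lemma 1 in $\mathcal G[F_Y;U_Z]$ applies to both $F_Y$ and $E$, so
$$q_Y=\frac{\bar p_{F_Y}}{\bar p_{F_Y\cup Y}}=w=\frac{\bar p_E}{\bar p_{E\cup Y}} .$$
The product over the list telescopes to $\bar p/\bar p_{F_Z}$, which proves (6). For a minimal piece the list is empty.

*The weight.* Write $F=F_Z$. Take $z\in Z$ and put $E=F\cup\{z'\in Z:z'\succ z\}$. The vertices of $D_Z$ after $z$ are exactly those of $E\setminus F$, so $M_z$ is the Markov blanket of $z$ in $\mathcal G[E;H_Z]$. Lemma 1 in that graph gives a function $w_z$ of $(z,M_z)$ with
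$$\sum_{H_Z}p_E=w_z\sum_{H_Z}p_{E\cup\{z\}} .$$
Sum out all remaining unfixed variables except $z$ and $M_z$. Since $M_z$ precedes $z$, and $z$ precedes $E\setminus F$, identity (1) turns the result into
$$p_F(z,M_z)=w_z\,p_F(M_z).$$
By (a) and then (6),
$$w_z=p_F(z\mid M_z,T_z=\mathbf 1)=k_Z(z\mid M_z,T_z=\mathbf 1).$$
So $w_z$ is the factor for $z$ in (3). Its arguments are observed on the event in (7), by (2). There Lemma 1 gives $w_z=\bar p_E/\bar p_{E\cup\{z\}}$. The product over $z\in Z$, from last to first, telescopes to (7).

Finally, take $Z=\{R_i\}$. No parent of $R_i$ is hidden, so $C=\{R_i\}$ and $L=\emptyset$ in (5). Hence $q_{\{R_i\}}=w_{R_i}=f_{R_i}$, evaluated at $R_i=1$. As $R_i$ is binary, this determines its conditional law. ∎

**Corollary 1.** *If every indicator has a valid schedule satisfying (a) and (b), then the target law is identified.*

*Proof.* At $\mathbf R=\mathbf 1$, the DAG factorization gives $p(\mathbf X^{(1)},\mathbf O)=\bar p/\prod_i f_{R_i}$. Proposition 1 identifies each factor of the denominator. ∎

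Condition (b) excludes no schedule whose kernels are always correct. The proof of the following statement is in Appendix A.

**Proposition 2.** *If a valid schedule satisfies (a) but not (b), then (6) fails for some piece and some positive law of the model on binary variables.*

## 6 DISCUSSION AND CONCLUSION

The soundness of fixing schedules comes down to two telescoping products, one over earlier pieces and one within a piece. The hidden set does not appear in (6) or (7). This is why different pieces can hide different variables without any comparison of their latent projections.

We have proved the theorem of [1] for a corrected notion of validity, since the literal statement is false. Given (a), condition (b) is necessary and sufficient for all intermediate kernels to be correct. It is not necessary for identification itself, as another schedule or another method may succeed. We make no claim of completeness.

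## 7 APPENDIX

### A. Proof of Proposition 2

We use a parity construction, in the spirit of [8]. Let $Z$ be a minimal piece at which (b) fails, with witnesses $Y,Y'$. The proof of Proposition 1 still gives (7) for every piece before $Z$.

Expand a bidirected path from $Y$ to $Y'$ in $\mathcal G[F_Y;U_Z]$ and remove loops. This gives a path $\pi$ in $\mathcal G_{F_Y}$ from $Y$ to $Y'$, every edge of which has its tail in $U_Z$. The path avoids $F_Y$. It contains no proxy, because a proxy is not in $U_Z$ and has only one counterfactual parent.

Make all non-proxy variables binary, and code their values by signs $\sigma_v=\pm1$. If $v$ is the head of an edge of $\pi$, put
$$f_v=\tfrac12\Big(1+\tfrac12\,\sigma_v\prod_{u\to v\text{ on }\pi}\sigma_u\Big).$$
Put $f_v=\frac12$ for all other non-proxy vertices. Choose an observed configuration in which exactly the tails of the edges of $\pi$ are missing. It has $T_Z=\mathbf 1$.

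Each tail occurs in exactly two nonconstant factors, and the tails link these factors into a chain. On expanding the product and summing over the tails, only the constant term and the term using all these factors can survive. A vertex of $F_Z$ on $\pi$ is not a tail, so its factor is nonconstant. Hence, for $E\subseteq F_Z$,
$$\bar p_E=c\,2^{|E|}\big(1+\varepsilon\,\mathbb I[E\cap\pi=\emptyset]\big),$$
where $c>0$ and $0<|\varepsilon|<1$ do not depend on $E$.

Among the pieces before $Z$ that meet $\pi$, let $m$ be the number of minimal ones. Then (7) gives
$$\prod_{W\lhd Z}q_W=2^{-|F_Z|}(1+\varepsilon)^m,\qquad\text{whereas}\qquad \bar p/\bar p_{F_Z}=2^{-|F_Z|}(1+\varepsilon).$$
One minimal piece is $Y$. Another lies at or below $Y'$, and differs from $Y$ by incomparability. So $m\ge2$, and (6) fails. ∎

### B. A valid schedule for a non-identified score

Without (b), even the identifiability claim fails. Write $A,B,C,J,K$ for $X_1^{(1)},\dots,X_5^{(1)}$, each with values $\pm1$. Take the edges $A\to B\to C$ and the parent sets
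$$\mathrm{pa}(R_1)=\{J,R_3\},\qquad \mathrm{pa}(R_2)=\{A,C,J,R_4,R_5\},$$
$$\mathrm{pa}(R_3)=\mathrm{pa}(R_4)=\{A,B,K,R_5\},\qquad \mathrm{pa}(R_5)=\{A,B\}.$$
Use the schedule $R_1\lhd R_3\lhd R_5$, $R_2\lhd R_4\lhd R_5$, with the following subproblems.

| Piece | $H_Z$ | $D_Z$ | $\mathrm{mb}(Z)$ | $T_Z\setminus F_Z$ |
|---|---|---|---|---|
| $R_1$ | $B,C,K$ | $R_1$ | $J,R_3$ | $R_4$ |
| $R_2$ | $J,K$ | $R_1,R_2,X_4$ | $A,C,X_4,R_1,R_3,R_4,R_5$ | $R_1,R_3$ |
| $R_3$ | $K$ | $R_3,R_4,X_5$ | $A,B,X_5,R_4,R_5$ | $R_2,R_4$ |
| $R_4$ | $K$ | $R_3,R_4,X_5$ | $A,B,X_5,R_3,R_5$ | $R_1,R_3$ |
| $R_5$ | none | $R_5$ | $A,B$ | none |

In each subproblem, the only proper descendant of the piece is its proxy, and the blanket separates the piece from all remaining vertices. So (i)–(iii) and (a) hold. The hidden sets shrink along the order, so every hypothesis of [1, Proposition 1] is met.

We now define a family of laws indexed by a small real number $t$. Let $J$ and $K$ be fair coins, and let $p(C=B\mid B)=3/4$. Prescribe
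$$p(A,B,R_3,R_4,R_5)=\tfrac1{32}\big(1+tAB\,\mathbb I[R_3=R_4=R_5=0]\big).\tag{8}$$
The graph can realize this law. It is complete on $A,B,R_5$. Given these variables, (8) gives $R_3$ and $R_4$ a common mean $\mu$ and a covariance $\gamma$, which we obtain from
$$p(R_3=1\mid\mathrm{pa})=\mu+K/4,\qquad p(R_4=1\mid\mathrm{pa})=\mu+4\gamma K .$$
Finally, put
$$p(R_1=1\mid\mathrm{pa})=\tfrac12+\tfrac14(1-R_3)J,$$
$$p(R_2=1\mid\mathrm{pa})=\tfrac12+(1-R_4)(1-R_5)\,J\,\frac{t^2-2tAC}{1-t^2}.$$
As $t\to0$, we have $\mu\to\frac12$ and $\gamma\to0$. The full law is therefore positive for small $t$.

The observed law does not depend on $t$. On $R_5=1$, the full law is already free of $t$. On $R_5=0$, the variable $K$ is missing, and summing it out leaves (8) times the factors of $C,J,R_1,R_2$. There are three cases.

1. If $R_4=1$, none of these terms involves $t$.
2. If $R_4=0$ and $R_3=1$, the only term involving $t$ is odd in the missing variable $J$, so it sums to zero.
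3. If $R_3=R_4=0$, both $C$ and $J$ are missing. Given $A$ and $B$, each of $R_1,R_2$ has mean $\frac12$. Since $\mathbb E[C\mid A,B]=B/2$, each pattern with $R_1=R_2$ has conditional probability
$$\frac14\Big(1+\frac{t^2-tAB}{1-t^2}\Big)=\frac1{4(1+tAB)}.$$
By (8), its joint mass with $A,B$ is $1/128$. Each pattern with $R_1\ne R_2$ then has joint mass $(1+2tAB)/128$. In such a pattern one of $A,B$ is missing, and summing over it removes $t$.

However,
$$p(R_5=1\mid A,B)=\frac4{8+tAB},\qquad p(A,B)=\frac{8+tAB}{32}.$$
So neither the score of $R_5$ nor the target law is identified.

### C. Selection within a piece, and the vertex order

*Excluding self-censoring does not replace (a).* Take the edges
$$X_1^{(1)}\to R_4\to R_1\to R_2\to R_3,\qquad X_2^{(1)}\to R_1\leftarrow X_4^{(1)}\to R_3 .$$
Hide $X_4^{(1)}$ and use $\{R_1,R_3\}\lhd\{R_4\}$. For the first piece, $\mathbf R_Z=\{R_2\}\subseteq\mathrm{mb}(Z)$, so (iii) is vacuous. The schedule is valid and satisfies (b). But with $M=\{X_2^{(1)},X_4,R_4\}$, the factor for $R_1$ is
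$$p(R_1=1\mid M,R_2=1)=p(R_1=1\mid M)\,\frac{p(R_2=1\mid R_1=1)}{p(R_2=1\mid M)} .$$
As a function of $R_4$, the final conditional is then proportional to $p(R_4\mid X_1^{(1)})\,p(R_2=1\mid R_4)$. It is wrong whenever $R_2$ and $R_4$ are dependent.

*An arbitrary topological order does not suffice.* Let $R_1$ have parents $X_2^{(1)},X_3^{(1)}$, and add the edges $R_1\to R_2\leftarrow X_4^{(1)}\to R_3$. Hide $X_4^{(1)}$ and use the valid schedule $R_2\lhd R_1$. If $R_2$ is placed before the other members $R_3,X_4$ of its district, its weight is $p(R_2=1\mid R_1)$. The final conditional is then proportional to
$$p(R_1\mid X_2^{(1)},X_3^{(1)})\;p(R_3=1\mid R_1,R_2=1).$$
The second factor generally depends on $R_1$, because it conditions on the collider $R_2$.
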